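# Computing Counterfactual Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk and Shen proved that a record of forecasts and outcomes is prequentially random exactly when it has an *explanation*: a forecasting system that reproduces the forecasts and makes the outcomes Martin-Löf random. This paper asks whether an explanation can be computed from the record. Let the forecasts come from a fixed finite set of at least two rationals in $(0,1)$. The main result is that an oracle suffices for almost every record of every forecasting system if and only if it has PA degree. With such an oracle the explanation can be written on-line. With any other oracle, almost every record of a Baire-generic forecasting system defeats all algorithms, even randomized ones that read the whole record. No oracle allows deterministic algorithms to explain *all* prequentially random records, even those of a single partial computable forecaster. In contrast, every record that is random for a total computable randomized forecaster computes its own explanation.

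## 1 Introduction

A forecaster leaves behind a record $(p_1,y_1,p_2,y_2,\ldots)$, in which $p_n$ is the announced probability that the binary outcome $y_n$ will be 1. A probability model contains much more, since it also says what would have been forecast after the outcomes that did not occur. Dawid's prequential approach [6] judges the forecaster by the record alone.

Vovk and Shen [17, 18] reconciled the two points of view. They showed that a record withstands all effective gambling strategies if and only if the missing, counterfactual, forecasts can be filled in so that the outcomes become random for the resulting model. We call such a model an explanation of the record. Further accounts of prequential and on-line randomness can be found in [3, 5, 15].

Filling in the forecasts is delicate. The test of randomness sees the whole model, so the true path must be hidden among the counterfactual ones. Remark 3 of [17] shows that one natural method, which repeats $p_n$ after every history of length $n-1$, fails for a Markov chain. The proof that some explanation exists uses compactness and does not exhibit one. We ask whether any method works and, if none does, what additional information is needed.

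To our knowledge this question has not been studied. Reimann and Slaman [16] use compactness in a similar way to find measures that make a given sequence random. Computable measures cannot be identified in the limit from their random sequences [2], and the oracles that make this possible are the high ones [1]. Our problem is different: the true conditional probabilities along the path are supplied, neither the source nor the answer has to be computable, and any explanation is acceptable.

### The answer in outline

For a finite set of permitted forecasts, the information needed to explain almost all records is exactly that of a complete consistent extension of Peano arithmetic (Theorem 1). In particular, a generic forecaster who knows the true probabilities almost surely produces a record from which no explanation can be computed. If all random records are to be explained, no fixed oracle is enough (Theorem 2). If the forecaster is a total program tossing coins, no oracle is needed (Theorem 3).

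Sections 2 and 3 define explanations and on-line rules for producing them. Section 4 states the results, Sections 5 and 6 prove them, and Section 7 lists open problems. The facts about oracles that we use are collected in Appendix A.

### Notation

Let $\Omega$, $\Omega^\diamond$, $\Omega^n$ and $\Omega^{<n}$ be the sets of binary sequences that are infinite, finite, of length $n$ and of length less than $n$, respectively. The empty sequence is $\Box$, the set of infinite continuations of $w$ is $\Gamma_w$, and $\lambda$ is the fair-coin measure on $\Omega$. We put $\mathbb N:=\{1,2,\ldots\}$.

A *record* is an element of $\Pi:=([0,1]\times\{0,1\})^\infty$. Its prefix of $n$ pairs is $\pi^n$, and $\Pi^\diamond$ is the set of finite records. The sequence of outcomes of a finite or infinite record $x$ is denoted $\bar x$.

Throughout, $F\subseteq(0,1)$ is a finite set of rationals containing two distinct elements $a$ and $b$. The sets $\Pi_F$ and $\Pi_F^\diamond$ consist of the records with all forecasts in $F$. Put $\theta:=\max_{q\in F}\max(q,1-q)\in(1/2,1)$. The *likelihood* of $x=(q_1,y_1,\ldots,q_n,y_n)\in\Pi_F^\diamond$ is
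$$\Lambda(x):=\prod_{i=1}^n q_i^{y_i}(1-q_i)^{1-y_i}\le\theta^n .$$

## 2 Explanations

We first recall the definitions of [17]. A *superfarthingale* is a function $V:\Pi^\diamond\to[0,\infty]$ such that
$$V(x)\ge(1-p)V(x,p,0)+pV(x,p,1)\tag{1}$$
for all $x$ and $p$. A record is *unpredictable* (prequentially random) if every lower semicomputable superfarthingale with $V(\Box)\le1$ is bounded along it. It suffices to check one universal such superfarthingale $U$.

A *forecasting system* is a function $\phi:\Omega^\diamond\to[0,1]$. The space $\Phi$ of forecasting systems carries the product topology, and $\Phi_F$ is the subspace of $F$-valued systems. A system $\phi$ *agrees* with a finite or infinite record if $p_n=\phi(y_1,\ldots,y_{n-1})$ for each of its forecasts. We use the same word for partial functions $\phi$, requiring these values to be defined.

Let $\mathbb P_\phi$ be the measure on $\Omega$ whose conditional probabilities are given by $\phi$, let $\mathbb E_\phi$ be its expectation, and let $\mathbb P^\phi$ be the distribution of the resulting record. The *shift* $\phi_w$ is defined by $\phi_w(v):=\phi(wv)$. For a finite record $x$ we write $\phi_x$ for $\phi_{\bar x}$.

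A *uniform test* is a function $T:\Omega\times\Phi\to\{0,1,\ldots,\infty\}$ such that the sets $\{T\ge m\}$ are effectively open, uniformly in $m$, and $\mathbb P_\phi\{\omega\mid T(\omega,\phi)\ge m\}\le2^{-m}$ for all $\phi$ and $m$. Fix a uniform test $T$ that is largest up to an additive constant ([17], Lemma 3).

**Definition 1.** A forecasting system $\phi$ *explains* a record $\pi$ if it agrees with $\pi$ and $T(\bar\pi,\phi)<\infty$.

Theorem 1 of [17] says that a record has an explanation if and only if it is unpredictable. The test $T$ is never relativized below: oracles are given only to the algorithm looking for an explanation.

The next lemma is our way of showing that $T$ is large.

**Lemma 1.** *Let $f_k:\Omega\times\Phi\to[0,\infty]$ be lower semicomputable uniformly in $k$, with $\mathbb E_\phi f_k(\cdot,\phi)\le2^{-k}$ for all $\phi$ and $k$. There is a constant $c\in\mathbb N$ such that $f_k(\omega,\phi)\ge1$ implies $T(\omega,\phi)\ge k-c$.*

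*Proof.* By Markov's inequality, the sets $\bigcup_{k\ge m+2}\{f_k>1/2\}$, $m\in\mathbb N$, are the level sets of a uniform test. □

An explanation of a record in $\Pi_F$ may take arbitrary real values off the true path, so we need a continuous substitute for agreement. Choose a rational $\eta>0$ smaller than half the distance between any two points of $F\cup\{0,1\}$. For $q\in F$ put $h_q(p):=\max(0,1-|p-q|/\eta)$. These functions have disjoint supports. Since $\eta<\min(q,1-q)$, they satisfy
$$p\,h_q(p)\le q,\qquad(1-p)\,h_q(p)\le1-q.\tag{2}$$
For $x=(q_1,y_1,\ldots,q_n,y_n)\in\Pi_F^\diamond$ define
$$I_x(\omega,\phi):=\mathbf 1\{\omega\in\Gamma_{\bar x}\}\prod_{i=1}^n h_{q_i}\bigl(\phi(y_1,\ldots,y_{i-1})\bigr),\qquad\mu_\phi(x):=\mathbb E_\phi I_x(\cdot,\phi).$$
For a set $Z$ of finite records, $\mu_\phi(Z):=\sum_{z\in Z}\mu_\phi(z)$. The number $\mu_\phi(x)$ depends only on the restriction of $\phi$ to $\Omega^{<n}$. It is Lipschitz in this restriction, with a computable constant, and is rational when the restriction is rational.

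**Lemma 2.** *Let $x,z\in\Pi_F^\diamond$.*

1. *If $\phi$ agrees with $\pi$ and $x$ is a prefix of $\pi$, then $I_x(\bar\pi,\phi)=1$.*
2. *If $Z\subseteq\Pi_F^\diamond$ is prefix-free, then $\sum_{z\in Z}I_{xz}\le I_x\le1$.*
3. *$\mu_\phi(xz)=\mu_\phi(x)\mu_{\phi_x}(z)$ and $\mu_\phi(x)\le\Lambda(x)$.*

*Proof.* Part 1 holds because $h_q(q)=1$. Part 2 follows by induction from $\sum_{q,y}I_{(x,q,y)}\le I_x$, which holds because $\sum_qh_q\le1$. For part 3, write $\mu_\phi(x)$ as a product with one factor per step and apply (2). □

## 3 Completion rules

The most demanding way to produce an explanation is on-line. As soon as the actual forecast is announced, one must announce the forecasts for all other histories of the same length.

A *table of depth $n$* is a function $\alpha:\Omega^{<n}\to F$. It determines the probabilities $\mathbb P_\alpha(w)$ of the strings $w\in\Omega^n$. Appending a *row* $r:\Omega^n\to F$ gives a table $\alpha r$ of depth $n+1$.

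**Definition 2.** A *completion rule* $H$ assigns to each $x\in\Pi_F^\diamond$, of length $n$ say, and each $p\in F$ a row $H(x,p):\Omega^n\to F$ whose value at $\bar x$ is $p$.

Stacking the rows produced along a finite record $x$ gives a table $H[x]$. An infinite record $\pi\in\Pi_F$ gives a system $H[\pi]\in\Phi_F$ that agrees with $\pi$. The method refuted in Remark 3 of [17] is the completion rule with constant rows.

## 4 Main results

**Theorem 1.** *The following conditions on an oracle $X$ are equivalent.*

*(a) $X$ has PA degree.*

*(b) There is an $X$-computable completion rule $H$ such that $H[\pi]$ explains $\pi$ whenever $\pi\in\Pi_F$ is unpredictable relative to $X$.*

*(c) For every $\sigma\in\Phi_F$ and $\mathbb P^\sigma$-almost every $\pi$, the oracle $X\oplus\pi$ computes an explanation of $\pi$.*

*(d) The set of $\sigma\in\Phi_F$ satisfying*
$$(\mathbb P^\sigma\times\lambda)\{(\pi,R)\mid X\oplus\pi\oplus R\text{ computes an explanation of }\pi\}>0\tag{3}$$
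*is not meagre in $\Phi_F$.*

Thus an oracle either serves all $F$-valued forecasting systems, deterministically and on-line, or fails with probability one on a generic system, despite the random bits $R$ and knowledge of the whole future. A single unrestricted real forecast defeats any given oracle.

**Corollary 1.** *For every oracle $X$ there is $\sigma\in\Phi$, with $\sigma(\Box)$ irrational and all other values in $F$, for which the probability in (3) is zero. (The first forecast is supplied by its binary expansion.)*

The next theorem shows that "almost every" in (c) cannot be replaced by "every unpredictable".

**Theorem 2.** *There is a partial computable function $\sigma$ from $\Omega^\diamond$ to $F$ with the following property. Every Turing degree $\mathbf d\ge\mathbf 0'$ contains an unpredictable record $\pi\in\Pi_F$ such that $\sigma$ agrees with $\pi$ and $\pi$ computes no explanation of itself.*

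**Corollary 2.** *For every oracle $X$ there is an unpredictable $\pi\in\Pi_F$ such that $X\oplus\pi$ computes no explanation of $\pi$. For every countable family of continuous partial maps from $\Pi_F$ to $\Phi$, there is an unpredictable $\pi\in\Pi_F$ that none of them sends to an explanation of $\pi$.*

The forecaster of Theorem 2 is a program that may diverge on counterfactual histories. Programs that always answer behave differently, even if they toss coins. A *randomized forecasting system* $\kappa$ assigns a distribution $\kappa(\cdot\mid x)$ on $F$ to every $x\in\Pi_F^\diamond$. It defines a measure $Q_\kappa$ on $\Pi_F$: each forecast is drawn from $\kappa$, and each outcome is drawn according to its forecast.

**Theorem 3.** *If $\kappa$ is a computable randomized forecasting system and $\pi\in\Pi_F$ is Martin-Löf random for $Q_\kappa$, then $\pi$ computes an explanation of itself belonging to $\Phi_F$.*

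*Remark 1.* The true system $\sigma$ explains almost all of its records, and a generic $\sigma$ does not have PA degree. So the explanations in Theorem 1 need not be powerful themselves. The PA degree is needed to find them.

*Remark 2.* The jump $\pi'$ computes an explanation of every unpredictable $\pi\in\Pi_F$. Indeed, by [17], for some $d$ the systems $\phi$ that agree with $\pi$ and satisfy $T(\bar\pi,\phi)<d$ form a non-empty subset of $\Phi$, effectively closed relative to $\pi$. By effective compactness, $\pi'$ decides which closed rational boxes meet this set. Theorem 2 shows that the jump cannot be replaced by the join with a fixed oracle.

## 5 Proof of Theorem 1 and Corollary 1

By Ville's inequality, a superfarthingale with finite initial value is bounded $\mathbb P^\sigma$-almost surely. Only countably many are lower semicomputable relative to $X$, so (b) implies (c). Baire's theorem shows that (c) implies (d). Two implications remain.

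### From (a) to (b)

For a table $\alpha$ of depth $n$ and $w\in\Omega^n$, let $t(\alpha,w)$ be the largest $m\le n$ with the following property: one of the first $n$ basic sets enumerated into $\{T\ge m\}$ contains all $(\omega,\phi)\in\Omega\times\Phi_F$ that extend $(w,\alpha)$. If there is no such $m$, put $t(\alpha,w):=0$.

The function $t$ is computable and does not decrease when $(\alpha,w)$ is extended. Its limit along any $(\omega,\phi)\in\Omega\times\Phi_F$ is $T(\omega,\phi)$. Since $\mathbb E_\phi T\le\sum_{m\ge1}2^{-m}=1$, we have
$$\sum_{w\in\Omega^n}\mathbb P_\alpha(w)\,t(\alpha,w)\le1.\tag{4}$$

Given a completion rule $H$ and $N\in\mathbb N$, define $V_N^H$ on $\Pi_F^\diamond$ as follows. For $x$ of length $N$ put $V_N^H(x):=t(H[x],\bar x)$, and keep this value on all extensions of $x$. For shorter $x$ put
$$V_N^H(x):=\max_{p\in F}\bigl((1-p)V_N^H(x,p,0)+pV_N^H(x,p,1)\bigr).$$
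The monotonicity of $t$ gives $V_N^H\le V_{N+1}^H$.

**Lemma 3.** *For every $N$ there is a completion rule $H$ with $V_N^H(\Box)\le1$.*

*Proof.* We define $W(\alpha,w)$, for $\alpha$ of depth $n\le N$ and $w\in\Omega^n$, by backward induction. At depth $N$ let $W:=t$. At smaller depths let
$$W'(\alpha,w,r):=(1-r(w))\,W(\alpha r,w0)+r(w)\,W(\alpha r,w1),$$
$$W(\alpha,w):=\max_{p\in F}\ \min_{r:\,r(w)=p}W'(\alpha,w,r),\tag{5}$$
where $r$ ranges over rows.

We claim that (4) holds with $W$ in place of $t$. Suppose this is known at depth $n+1$, and let $\alpha$ have depth $n$. For each $w$ let $r^*(w)$ be a maximizing $p$ in (5). Together these numbers form a single row $r^*$. For every $w$, this row is among those over which the minimum for $p=r^*(w)$ is taken. Hence
$$\sum_w\mathbb P_\alpha(w)W(\alpha,w)\le\sum_w\mathbb P_\alpha(w)W'(\alpha,w,r^*)=\sum_{v\in\Omega^{n+1}}\mathbb P_{\alpha r^*}(v)W(\alpha r^*,v)\le1.$$

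Now define $H$ by forward induction. For $x$ of length less than $N$, let $H(x,p)$ attain the minimum in (5) for $\alpha=H[x]$, $w=\bar x$ and this $p$. Define $H$ arbitrarily on longer records. Backward induction gives $V_N^H(x)=W(H[x],\bar x)$ for $x$ of length at most $N$. The claim at depth 0 completes the proof. □

The completion rules form a computable product of finite sets. The sets $\{H\mid V_N^H(\Box)\le1\}$ are clopen, uniformly computable, decreasing in $N$ and non-empty. Their intersection is therefore a non-empty effectively closed set, and it has an $X$-computable member $H$.

The function $V:=\sup_NV_N^H$ is lower semicomputable relative to $X$. It satisfies (1) for $p\in F$, has $V(\Box)\le1$, and obeys
$$T(\bar\pi,H[\pi])\le\sup_nV(\pi^n),\qquad\pi\in\Pi_F.\tag{6}$$
Extend $V$ to $\Pi^\diamond$ by
$$V(p_1,y_1,\ldots,p_n,y_n):=\sum_{q_1,\ldots,q_n\in F}V(q_1,y_1,\ldots,q_n,y_n)\prod_{i=1}^nh_{q_i}(p_i).$$
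At most one summand is non-zero, so (2) shows that the extension is a superfarthingale. It is still lower semicomputable relative to $X$. Now (b) follows from (6).

### From (d) to (a)

Let $J(e)$ be the value of the $e$th partial computable function at $e$. We construct a bounded $X$-computable function $g$ with $g(e)\ne J(e)$ whenever $J(e)$ is defined. By Proposition 1 in Appendix A, this suffices. The same criterion is applied to compression functions in [11]; see also [8].

The idea is to give the forecaster a secret codebook. The outcomes select one entry, and the forecasts display it. If the test knows the codebook, an explanation must reproduce many of its entries, since otherwise the true path stands out. But the record reveals only one entry, so every algorithm fails for some codebook.

**Step 1: localization.** For a machine $M$ with oracle $X$ and a number $d\in\mathbb N$, let $S$ be the set of $(\pi,R)\in\Pi_F\times\Omega$ on which $M$ computes a system $\phi$ that agrees with $\pi$ and satisfies $T(\bar\pi,\phi)<d$. This set is Borel. For $x\in\Pi_F^\diamond$ put
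$$D(x):=\bigl\{\sigma\in\Phi_F\bigm|(\mathbb P^\sigma\times\lambda)\{(\pi,R)\mid(x\pi,R)\in S\}>3/4\bigr\}.$$
We show that $M$, $d$ and $x_0$ can be chosen so that $D(x_0)$ is dense in $\Phi_F$.

If $\sigma$ satisfies (3), then $S$ has positive probability for some $M$ and $d$. By Lévy's zero-one law, its conditional probability exceeds $3/4$ given suitable prefixes $x$ of $\pi$ and $R_0$ of $R$. After building $R_0$ into $M$, we have $\sigma_x\in D(x)$.

There are countably many triples $(M,d,x)$, and preimages of nowhere dense sets under $\sigma\mapsto\sigma_x$ are nowhere dense. So (d) yields a triple for which $D(x)$ is dense among the extensions of some table $\alpha$.

Let $z$ range over the records that agree with $\alpha$ and whose length is the depth of $\alpha$. Suppose no $D(xz)$ is dense, and choose for each $z$ a table $\alpha^z$ with no extension in $D(xz)$. The systems $\sigma$ extending $\alpha$ such that every $\sigma_z$ extends $\alpha^z$ form a non-empty open set. By the formula of total probability this set misses $D(x)$, a contradiction. Thus some $x_0:=xz$ is as required. Fix $M$, $d$ and $x_0$.

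**Step 2: the test.** A *signal for* $e\in\mathbb N$ is a record of length $e+1$ with forecasts $a,\ldots,a,b$ and arbitrary outcomes. Let $\Sigma_e$ be the set of these signals. The union of all $\Sigma_e$ is prefix-free.

For $k\in\mathbb N$, let $n=n(k)$ be least such that $\theta^n\le2^{-k-3}$. A *codebook* is a function $\beta:\Omega^n\to\{a,b\}^n$. List the codebooks as $\beta_1,\ldots,\beta_K$, where $K=K(k)$. To *play* $\beta$ is to forecast $a$ for $n$ steps, observe the outcomes $v\in\Omega^n$, and then issue the $n$ forecasts $\beta(v)$.

For $v\in\Omega^n$ and $j\in\{a,b\}^n$, let $Z(v,j)$ be the set of records of length $2n$ whose forecasts are $n$ copies of $a$ followed by $j$, and whose outcomes begin with $v$. By Lemma 2, every $\phi$ satisfies
$$\mu_\phi(Z(v,j))\le\theta^n,\qquad\sum_{v,j}\mu_\phi(Z(v,j))\le1.\tag{7}$$
Put $Z(\beta):=\bigcup_vZ(v,\beta(v))$, and call $O(\phi,\beta):=\mu_\phi(Z(\beta))$ the *overlap* of $\phi$ with $\beta$. Define
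$$f_k(\omega,\phi):=\sum_{e:\,J(e)\in\{1,\ldots,K\}}\ \sum_{s\in\Sigma_e}\mathbf 1\bigl\{O(\phi_{x_0s},\beta_{J(e)})<2^{-k}\bigr\}\sum_{z\in Z(\beta_{J(e)})}I_{x_0sz}(\omega,\phi).\tag{8}$$

These functions are uniformly lower semicomputable without any oracle. By Lemma 2, the term for $(e,s)$ has expectation at most $2^{-k}\mu_\phi(x_0s)$, and the numbers $\mu_\phi(x_0s)$ sum to at most 1. So Lemma 1 applies and provides a constant $c$.

From now on $k:=d+c$, which also fixes $n$ and $K$. Suppose $J(e)\in\{1,\ldots,K\}$, $(\pi,R)\in S$, and $\pi$ extends $x_0sz$ with $s\in\Sigma_e$ and $z\in Z(\beta_{J(e)})$. Then the system $\phi$ computed by $M$ satisfies
$$O(\phi_{x_0s},\beta_{J(e)})\ge2^{-k}.\tag{9}$$
Otherwise we would have $f_k(\bar\pi,\phi)\ge1$, and hence $T(\bar\pi,\phi)\ge d$.

**Step 3: obtaining an answer without revealing the codebook.** Let $e$ be given. Define a machine $M'$, with oracle $X$, for inputs $(\pi,R)$ in which $\pi$ extends $x_0s$ for some $s\in\Sigma_e$. It runs $M$ to approximate $\phi_{x_0s}$ on $\Omega^{<2n}$, and halts with a rational *report* $\gamma:\Omega^{<2n}\to[0,1]$. The precision is chosen so that, whenever $M$ computes a system $\phi$,
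$$|O(\gamma,\beta)-O(\phi_{x_0s},\beta)|\le2^{-k-1}\quad\text{for all }\beta.\tag{10}$$

A *plan* consists of a number $N$ and a table $\tau^x$ of depth $N$ for each record $x=x_0sz$ with $s\in\Sigma_e$ and $z\in\bigcup_{v,j}Z(v,j)$. Given a plan, the *$\beta$-experiment* is as follows.

1. Starting from $x_0$, issue a signal for $e$ and then play $\beta$. Call the resulting record $x$.
2. Forecast according to $\tau^x$ for $N$ more steps.
3. Run $M'$ for $N$ steps on the record obtained and $N$ fair coin tosses.

All outcomes after $x_0$ are drawn according to their forecasts. A plan is *good* if, for every $\beta$, the $\beta$-experiment produces a report with probability greater than $3/4$. This property is decidable with oracle $X$.

Let us check that a good plan exists. Let $u(x)$ be the supremum, over $\sigma\in\Phi_F$, of the $(\mathbb P^\sigma\times\lambda)$-probability that $M'$ halts on $(x\pi,R)$. For each $\beta$, density provides a member of $D(x_0)$ that signals $e$ and then plays $\beta$. Since $M'$ halts on the relevant inputs in $S$, the mean of $u(x)$ after stage 1 of the $\beta$-experiment exceeds $3/4$.

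There are finitely many $\beta$, so all these means exceed $3/4+\epsilon$ for some $\epsilon>0$. For each $x$ choose a system under which the halting probability exceeds $u(x)-\epsilon$. For large $N$, the same inequalities hold for halting within $N$ steps. Truncating the chosen systems at depth $N$ gives a good plan. Using $X$, search for a good plan and fix the first one found.

**Step 4: diagonalization.** Let $\rho(\beta)$ be the probability that the $\beta$-experiment produces a report $\gamma$ with $O(\gamma,\beta)\ge2^{-k-1}$. This rational number can be computed from $X$, $e$ and $\beta$.

Choose $\beta$ uniformly at random and run the experiment. It consults $\beta$ at a single argument $v$, because the continuation $\tau^x$ depends only on the record $x$. Conditionally on the whole course of the experiment, the values $\beta(v')$ for $v'\ne v$ therefore remain uniform. If a report $\gamma$ is produced, (7) bounds the conditional mean of $O(\gamma,\beta)$ by
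$$\theta^n+2^{-n}\sum_{v',j}\mu_\gamma(Z(v',j))\le2\theta^n\le2^{-k-2}.$$
By Markov's inequality, the average of $\rho(\beta)$ is at most $1/2$. Let $g(e)$ be the least $i$ with $\rho(\beta_i)\le1/2$. The function $g$ is $X$-computable and bounded by $K$.

Suppose $J(e)=g(e)=i$. By density, some $\sigma\in D(x_0)$ makes the same forecasts as the $\beta_i$-experiment during its $e+1+2n+N$ steps. Under $\mathbb P^\sigma\times\lambda$, consider two events: $(x_0\pi,R)\in S$, and $M'$ halts on $(x_0\pi,R)$ within $N$ steps. Each has probability greater than $3/4$. On their intersection, (9) and (10) give $O(\gamma,\beta_i)\ge2^{-k-1}$. Hence $\rho(\beta_i)>1/2$, contrary to the choice of $i$. This completes the proof of Theorem 1.

### Corollary 1

Choose an irrational $p\in(0,1)$ whose binary expansion $Y$ computes $X$. Consider the systems that begin with $p$ and, whatever the first outcome, continue with some $\sigma\in\Phi_F$. Suppose they all satisfy (3). Then there are $y\in\{0,1\}$ and a non-meagre set of $\sigma$ for which, with positive $(\mathbb P^\sigma\times\lambda)$-probability, $Y\oplus\pi\oplus R$ computes an explanation $\phi$ of $(p,y)\pi$.

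Repeat Steps 1–4 with the oracle $Y$. The set $S$ now requires that $\phi$ agree with $(p,y)\pi$ and that $T(y\bar\pi,\phi)<d$. Overlaps and reports refer to $\phi_y$ in place of $\phi$.

In Step 2, let $f_k^r$ be (8) with $J$ relativized to the binary expansion of $r\in[0,1]$. A query for the $i$th digit is answered only if $2^ir$ is not an integer. Apply Lemma 1 to the functions equal to $f_k^{\phi(\Box)}(\omega,\phi_y)$ at $(y\omega,\phi)$, and to zero when the first outcome is not $y$. They are uniformly lower semicomputable without an oracle. Their expectations are still at most $2^{-k}$, since for each $\phi$ the relativized $J$ is a single partial function.

We obtain a total $Y$-computable function $g$ with $g(e)\ne J^Y(e)$ whenever the right-hand side is defined. This fails when $e$ is an index of $g$. □

## 6 Proof of Theorems 2 and 3 and Corollary 2

### The forecaster of Theorem 2

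We use Kučera–Gács coding [12, 7], in the martingale form of Merkle and Mihailović [14]. Put $c_m:=2-2^{-m}$ for $m\ge0$. Divide time into consecutive blocks with computable lengths $\ell_m$ satisfying $\theta^{\ell_m}\le2^{-m-1}$, $m\in\mathbb N$. A record of $m$ complete blocks *spells* $(B_1,\ldots,B_m)\in\Omega^m$ if all its forecasts in block $j$ are $a$ when $B_j=0$, and $b$ when $B_j=1$.

Given $B\in\Omega$ with $B_1=0$, we construct records $x_m$ that spell $(B_1,\ldots,B_m)$ and satisfy $U(x_m)\le c_m$. Start from $x_0:=\Box$. Consider the extensions of $x_{m-1}$ by one block with the forecast prescribed by $B_m$, and call an extension *admissible* if $U\le c_m$ on it. By Markov's inequality, the admissible extensions have conditional probability at least
$$1-c_{m-1}/c_m>2^{-m-1}\ge\theta^{\ell_m}.$$
So there are at least two of them. Let $x_m$ be the lexicographically first if $B_{m+1}=0$, and the last if $B_{m+1}=1$. The limit $\pi_B$ is unpredictable, because $U$ is bounded at the ends of the blocks ([17], Lemma 2). Also $B\le_T\pi_B\le_TB\oplus\emptyset'$.

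The forecaster $\sigma$ announces $a$ throughout the first block. After each block it approximates $U$ from below until it sees that all extensions preceding the actual one are inadmissible, or that all following ones are. It then announces $a$ or $b$, respectively, throughout the next block. This partial computable function does not depend on $B$ and agrees with every $\pi_B$.

### The records of Theorem 2

We choose $B$ so that every explanation of $\pi_B$ carries information that a random record is unlikely to compute. The choice uses Levin's argument from [13]; see also [4]. The final step, in which a sequence is singled out by the fact that it computes the oracle of the test, comes from the study of bases for randomness [9].

Fix, computably, pairwise disjoint sets $A_{i,k}$ of even numbers with $|A_{i,k}|=2\cdot4^k$, for $i,k\in\mathbb N$. Write $A$ for $A_{i,k}$. The vectors $\nu$ below also depend on $(i,k)$.

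For $\xi\in\{0,1\}^A$, let $\nu_\phi(\xi)$ be the total $\mu_\phi$-weight of the records of $\max A$ blocks that spell a string whose restriction to $A$ is $\xi$. By Lemma 2, $\nu_\phi$ is a sub-probability vector. From the $i$th oracle machine $M_i$ we obtain a machine $M_{i,k}$ whose outputs are rational sub-probability vectors on $\{0,1\}^A$, with the following property. If $M_i$ computes $\phi$ from a record, then $M_{i,k}$ halts on that record with an output at $\ell_1$-distance less than $2^{-k}$ from $\nu_\phi$.

Let $L_{i,k}$ consist of the finite records $x$ such that $\sigma$ agrees with $x$ and $M_{i,k}$ halts on $x$ at the step equal to the length of $x$. Denote its output by $\nu_x$. This set is recursively enumerable and prefix-free. The numbers $\Lambda(x)$, $x\in L_{i,k}$, are probabilities of disjoint events under any total extension of $\sigma$. Therefore
$$\nu^*:=\sum_{x\in L_{i,k}}\Lambda(x)\,\nu_x$$
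is a sub-probability vector, lower semicomputable uniformly in $(i,k)$.

Define a partial computable binary function $\psi$ on each $A_{i,k}$ as follows. Approximate $\nu^*$ from below. Whenever the $\xi$ consistent with the current $\psi$ are seen to have weight greater than $4^{-k}$, define $\psi$ at a new point of $A_{i,k}$ so as to exclude at least half of the weight seen. Each action permanently excludes weight greater than $4^{-k}/2$, so the points never run out. The set $C_{i,k}$ of those $\xi$ consistent with the final $\psi$ satisfies
$$\nu^*(C_{i,k})\le4^{-k}.\tag{11}$$

Given $Y\ge_T\emptyset'$, let $B$ extend $\psi$, vanish at 1 and at the remaining even positions, and code $Y$ at the other odd positions. Then $\pi:=\pi_B\equiv_TY$. Suppose that $M_i$ computes from $\pi$ an explanation $\phi_0$ of $\pi$.

**Lemma 4.** *There is $\delta>0$ such that $\nu_{\phi_0}(C_{i,k})\ge\delta$ for all $k$.*

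*Proof.* Let $g_m$ be the sum of $I_x$ over the records $x$ of $m$ blocks that spell a string consistent with the part of $\psi$ enumerated in $m$ steps. By Lemma 2, $g_{m+1}\le g_m$ and $g_m(\bar\pi,\phi_0)=1$. The functions
$$f_k(\omega,\phi):=\sup_m\,g_m(\omega,\phi)\,\mathbf 1\{\mathbb E_\phi g_m<2^{-k}\}$$
satisfy the assumptions of Lemma 1: if the indicator is ever 1, the supremum is attained at the first such $m$. Since $T(\bar\pi,\phi_0)<\infty$, it follows that $\delta:=\inf_m\mathbb E_{\phi_0}g_m>0$.

For each $k$, take $m\ge\max A_{i,k}$ so large that $\psi$ has stabilized on $A_{i,k}$. Lemma 2 then gives $\mathbb E_{\phi_0}g_m\le\nu_{\phi_0}(C_{i,k})$. □

Enumerate $L_{i,k}$ without repetitions as $z_1,z_2,\ldots$. Say that $\phi$ *accepts* $z_j$ if
$$\|\nu_{z_j}-\nu_\phi\|_1<2^{-k}\quad\text{and}\quad\sum_{l\le j:\ \|\nu_{z_l}-\nu_\phi\|_1\le2^{-k}}\Lambda(z_l)\le2^{-k}.\tag{12}$$
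Both conditions are effectively open in $\phi$. The second is verified by finding enough indices $l\le j$ for which the distance exceeds $2^{-k}$. Let $f'_k(\omega,\phi)$ be the sum of $I_{z_j}(\omega,\phi)$ over the $z_j$ accepted by $\phi$. By Lemma 2 and (12), $\mathbb E_\phi f'_k\le2^{-k}$ for all $\phi$.

Now let $k$ be so large that $\delta\ge2^{1-k}$. By Lemma 4, every $x\in L_{i,k}$ with $\|\nu_x-\nu_{\phi_0}\|_1\le2^{-k}$ has $\nu_x(C_{i,k})\ge2^{-k}$. By (11), such $x$ have total likelihood at most $2^{-k}$. So the second condition in (12) always holds for $\phi_0$, and $\phi_0$ accepts the prefix of $\pi$ that lies in $L_{i,k}$.

Thus $f'_k(\bar\pi,\phi_0)\ge1$ for all large $k$. Lemma 1 gives $T(\bar\pi,\phi_0)=\infty$, a contradiction. This proves Theorem 2.

### Corollary 2

For the first statement, apply Theorem 2 to the degree of $X\oplus\emptyset'$.

For the second, let $\Psi$ be a continuous partial map. Consider the set of all $(x,v,k,r)$, with $r$ rational, such that $|\Psi(\pi)(v)-r|<2^{-k}$ for every $\pi$ in the domain of $\Psi$ that extends $x$. This set and $\pi$ together compute $\Psi(\pi)$. Let $X$ be the join of these sets over the countable family, and apply the first statement. □

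### Theorem 3

We recover the forecaster's coin tosses from the record, using the classical representation of a computable measure by nested intervals [19].

Put $\Delta(\Box):=[0,1]$. Cut $\Delta(x)$ into consecutive closed intervals of relative lengths $\kappa(q\mid x)$, $q\in F$. Let the interval for $q$ be both $\Delta(x,q,0)$ and $\Delta(x,q,1)$. The $Q_\kappa$-probability of the prefix $x$ is then $|\Delta(x)|\Lambda(x)$.

The end-points of these intervals form a computable sequence of reals; let $E$ be its range. For $u\in[0,1]\setminus E$, let $\sigma^u\in\Phi_F$ be the system that agrees with exactly those $x$ for which $u\in\Delta(x)$. It is uniformly computable from $u$. If $u$ is drawn uniformly and the record is then drawn from $\mathbb P^{\sigma^u}$, the record has distribution $Q_\kappa$.

Let $\pi$ be Martin-Löf random for $Q_\kappa$. Suppose first that $\bigcap_n\Delta(\pi^n)$ has positive length. By diagonalization it contains a computable $u\notin E$, and the computable system $\sigma^u$ agrees with $\pi$. Consider the records having a prefix $x$ such that $\sigma^u$ agrees with $x$ and $T(\cdot,\sigma^u)\ge m$ on $\Gamma_{\bar x}$. They form an effectively open set, uniformly in $m$. Its $Q_\kappa$-measure is at most $2^{-m}$, because $|\Delta(x)|\Lambda(x)\le\Lambda(x)=\mathbb P_{\sigma^u}(\Gamma_{\bar x})$ for such $x$. Hence $T(\bar\pi,\sigma^u)<\infty$.

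Otherwise the intersection is a single point $u_0$, computable from $\pi$. Choose uniformly effectively open sets $E_m\supseteq E$ of Lebesgue measure at most $2^{-m-1}$, and put
$$G_m:=(E_m\times\Omega)\cup\{(u,\omega)\mid u\notin E,\ T(\omega,\sigma^u)>m\}\subseteq[0,1]\times\Omega.$$
These sets are uniformly effectively open, since off $E$ the condition that $\sigma^u$ extend a given table defines an open interval with computable end-points. In the two-stage experiment above, $u$ and the outcomes fall in $G_m$ with probability at most $2^{-m}$.

Consider the records having a prefix $x$ with $\Delta(x)\times\Gamma_{\bar x}\subseteq G_m$. By compactness they form uniformly effectively open sets, and their $Q_\kappa$-measures are at most $2^{-m}$. So $\pi$ avoids one of them. As $G_m$ is open, $(u_0,\bar\pi)\notin G_m$ for that $m$. Thus $u_0\notin E$ and $T(\bar\pi,\sigma^{u_0})\le m$. The system $\sigma^{u_0}$ is the required explanation. □

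## 7 Conclusion

The prequential and Bayesian definitions select the same records, but the passage from a record to a model is not effective. For finitely many forecast values and almost all records, Theorem 1 determines exactly what it requires. We end with two questions that our methods leave open.

### Random bits and individual records

The lower bound in Theorem 1 allows randomized algorithms. The proof of Theorem 2 does not, since it needs the record to determine the explanation.

*Question 1.* Is there an oracle $X$ such that, for every unpredictable $\pi\in\Pi_F$ and almost every $R$, the oracle $X\oplus\pi\oplus R$ computes an explanation of $\pi$?

### Generic real-valued forecasts

The systems in Corollary 1 are special, in that their first forecast encodes the oracle.

*Question 2.* Which oracles suffice to explain almost all records of a generic member of the full space $\Phi$?

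## A Oracles

Effectively open sets and lower semicomputable functions are understood as in Appendix A of [17]. An *oracle* is an infinite sequence over a finite alphabet, so every member of $\Pi_F$ is one. We write $\oplus$ for the join, $X'$ for the Turing jump and $\le_T$ for Turing reducibility. Oracle machines read their tapes sequentially, at most one entry of each per step.

A machine *computes* $\phi\in\Phi$ if, given $v\in\Omega^\diamond$ and $k\in\mathbb N$, it outputs a rational within $2^{-k}$ of $\phi(v)$. An oracle computes $\phi$ if some machine using it does so. In particular, the machine in Theorem 1(c), in (3) and in Theorems 2 and 3 may depend on the record. A record is *unpredictable relative to $X$* if it satisfies the definition in Section 2 with lower semicomputability relativized to $X$.

An oracle has *PA degree* if it computes a complete consistent extension of Peano arithmetic. We use the following known characterizations. The first is classical and the second is proved in [10]; both are recalled in Section 1 of [8].

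**Proposition 1.** *Each of the following is equivalent to $X$ having PA degree.*

1. *Every non-empty effectively closed subset of a computable product of finite sets has an $X$-computable member.*
2. *$X$ computes a bounded total function $g$ such that $g(e)\ne J(e)$ whenever $J(e)$ is defined.*
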